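\documentclass{article}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Pricing Heterogeneous Traffic Networks with Mixed Vehicle Autonomy: The Exact Loss Exponent for Prescribed Path Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When human--driven and autonomous vehicles share a network, fixed class--specific prices make every equilibrium optimal, provided that autonomy raises the capacity of all roads by the same factor. We study how much is lost when this factor varies between roads. Consider BPR delays of degree at most $\beta\ge2$, assume that autonomy never lowers capacity, and let $\kappa$ be the ratio of the largest capacity gain to the smallest. We construct link prices under which the social delay of every equilibrium is at most $2\cdot3^\beta\kappa^\theta$ times the optimum, where $\theta=\beta(\beta-1)/(2\beta-1)$. This holds on every network, however large the capacity gains themselves are. For networks in which each origin--destination pair has a prescribed set of paths, we prove that the bound is tight up to a power of $\log\kappa$, even against arbitrary fixed path prices. For acyclic networks in which all paths are allowed, we prove a lower bound of order $\kappa^{\beta(\beta-1)/(6\beta+3)}$; the exact exponent in that case remains open. Finally, on every network, suitable link prices guarantee a ratio of $1+O((\kappa-1)^2)$ as $\kappa\to1$.
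\end{abstract}

\section{Introduction}

Autonomous vehicles can travel in platoons with short headways, which may raise the capacity of a road substantially~\cite{lioris}. While they share roads with human drivers, the capacity of a road depends on the composition of its traffic~\cite{lcp17}. Vehicles of both classes choose their routes selfishly~\cite{wardrop}, and the resulting equilibria can be much less efficient than those of a single class. In fact, their price of anarchy is unbounded~\cite{lcp18}.

The standard remedy is pricing. With one class of vehicles, marginal cost prices make every equilibrium optimal~\cite{beckmann}. With several classes, they make the optimum an equilibrium~\cite{dafermos}, but other equilibria may remain. An authority that posts prices does not choose which equilibrium occurs, so a useful guarantee must cover all of them.

Mehr and Horowitz~\cite{mh} obtained such a guarantee for \emph{homogeneous} networks, where autonomy multiplies the capacity of every link by the same factor. They pointed out that their prices may fail on heterogeneous networks. Heterogeneity is to be expected, since platooning may help more on highways than on city streets. Later work resolved the case of affine delays, first on parallel roads~\cite{lcp19,lp20} and then on general networks~\cite{lp21}. However, the Bureau of Public Roads (BPR) delays used in practice typically have degree four, and pricing for higher degrees was posed as a problem in~\cite{lcp19}. For general heterogeneous networks with delays of degree $\beta\geq2$, the only published guarantees that we know are the bounds for unpriced networks in~\cite{lcp18}. These grow as $k^\beta$, where $k$ is the largest capacity gain.

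In this paper, we ask how good the worst equilibrium can be made by the best fixed prices. We show that the relevant quantity is the \emph{heterogeneity} $\kappa\le k$, the ratio of the largest capacity gain to the smallest. Let
\begin{equation}\label{eq:theta}
\theta=\frac{\beta(\beta-1)}{2\beta-1}.
\end{equation}
We give link prices that keep every equilibrium within a factor $O(\kappa^\theta)$ of the optimum on every network (Theorem~\ref{thm:upper}). We also construct networks with prescribed path sets on which all fixed prices, including path--based prices and subsidies, lose a factor $\kappa^\theta$ up to logarithms (Theorem~\ref{thm:lower}). Hence $\theta$ is the exact exponent when path sets may be prescribed, as they are in general nonatomic congestion games~\cite{rt}. For quartic delays, it is $12/7$.

Two further results complement this one. When all paths of the graph are allowed, as in~\cite{mh}, we prove that the worst--case loss is still a power of $\kappa$, with exponent at least $\theta/5$ (Theorem~\ref{thm:allpaths}). We do not determine the exact exponent in that setting. Close to homogeneity, the excess delay is at most quadratic in $\kappa-1$ (Theorem~\ref{thm:near}), and at $\kappa=1$ we recover the theorem of Mehr and Horowitz.

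The rest of the paper has the following structure. Section~\ref{sec:model} gives the model, and Section~\ref{sec:prior} collects earlier results. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the prices. Section~\ref{sec:concl} concludes.

\section{Nonatomic Routing Games}\label{sec:model}

A network is a directed graph with link set $\LL$ and a set $\WW$ of origin--destination (O/D) pairs. Each $w\in\WW$ has a nonempty set $\PP_w$ of simple paths from its origin to its destination, and $\PP=\bigcup_w\PP_w$. We say that the path sets are \emph{prescribed} if they are an arbitrary part of the data. They are \emph{unrestricted} in the special case where $\PP_w$ contains every such path.

There are two vehicle classes $j\in\{h,a\}$, human--driven and autonomous, with demands $r_w^j\ge0$ that are not all zero. A flow $f=(f_p^j)$ is feasible if it is nonnegative and $\sum_{p\in\PP_w}f_p^j=r_w^j$ for all $w$ and $j$. We write $f_l^j=\sum_{p\ni l}f_p^j$ and $f_l=f_l^h+f_l^a$. As in~\cite{mh}, both classes experience the link delay
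\begin{equation}\label{eq:delay}
e_l(f_l^h,f_l^a)=a_l+\gamma_l\left(\frac{f_l^h}{m_l}+\frac{f_l^a}{M_l}\right)^{\beta_l}.
\end{equation}
Here $a_l,\gamma_l>0$, the capacities satisfy $0<m_l\le M_l$, and the degree $\beta_l$ is an integer with $1\le\beta_l\le\beta$. The delay of a path is $e_p=\sum_{l\in p}e_l$. The \emph{social delay} is $J(f)=\sum_l f_le_l$, and its minimum over feasible flows is $J^*$.

\begin{definition}
The degree of capacity asymmetry of link $l$ is $\mu_l=m_l/M_l\le1$. With $\mu_{\max}$ and $\mu_{\min}$ denoting its extreme values, the \emph{heterogeneity} of the network is $\kappa=\mu_{\max}/\mu_{\min}$. The network is homogeneous if $\kappa=1$.
\end{definition}

\emph{Path prices} are arbitrary real numbers $\tau_p^j$. \emph{Link prices} are numbers $\tau_l^j\ge0$, and they induce the path prices $\tau_p^j=\sum_{l\in p}\tau_l^j$. All prices are \emph{fixed}: they may depend on the whole network and on the demands, but not on the realized flow. The cost of path $p$ for class $j$ is $c_p^j(f)=e_p(f)+\tau_p^j$.

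\begin{definition}
A feasible flow $f$ is an \emph{equilibrium} if, for all $j$, $w$ and $p,p'\in\PP_w$, the inequality $f_p^j>0$ implies $c_p^j(f)\le c_{p'}^j(f)$.
\end{definition}

\begin{definition}
The \emph{loss} of a network with given demands is
\[
\inf_{\text{link prices }\tau}\ \ \sup_{\text{equilibria $f$ under }\tau}\ \frac{J(f)}{J^*}.
\]
\end{definition}

Our upper bounds use link prices and our lower bounds allow path prices. All of them therefore remain valid if the loss is defined with path prices. Throughout, $z^+=\max\{z,0\}$, and constants hidden in $O(\cdot)$ depend only on $\beta$.

\section{Prior Work}\label{sec:prior}

We use the following standard facts. The first follows from the solvability of variational inequalities on compact convex sets~\cite{hs}. The second is Smith's inequality~\cite{smith}, applied to one class at a time.

\begin{proposition}\label{prop:exist}
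An equilibrium exists whenever the path costs are continuous functions of the flow. If $f$ is an equilibrium under link prices $\tau$ and $\hat f$ is feasible, then
\[
\sum_{l\in\LL}\big(e_l(f_l^h,f_l^a)+\tau_l^j\big)\big(f_l^j-\hat f_l^j\big)\le0\qquad\text{for each }j\in\{h,a\}.
\]
\end{proposition}

For an optimal flow $f^*$, the marginal cost prices are
\begin{equation}\label{eq:marginal}
\bar\tau_l^j=f_l^*\,\frac{\partial e_l}{\partial f_l^j}\bigg|_{f^*}.
\end{equation}

\begin{proposition}[\cite{dafermos,mh}]\label{prop:marginal}
The flow $f^*$ is an equilibrium under the prices $\bar\tau$.
\end{proposition}

This restates the first--order optimality conditions at $f^*$, and so it holds for any path sets. The next proposition lists the two cases in which much more is known on general graphs. It is not used in our proofs.

\begin{proposition}\label{prop:known}
Every equilibrium under $\bar\tau$ has social delay $J^*$ if $\kappa=1$ \cite[Theorem~1]{mh}, or if $\beta=1$ \cite[Theorem~1]{lp21}.
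\end{proposition}

We also use Hoeffding's inequality~\cite{hoeffding}. A sum of $N$ independent random variables, each confined to an interval of length $\ell$, exceeds its mean by at least $u>0$ with probability at most $\exp(-2u^2/(N\ell^2))$.

\section{Limits of Fixed Prices}\label{sec:lower}

Both constructions of this section use the following conventions. Each O/D pair carries a single class. There is a scale $\sigma\ge1$, and we write $x_p$ for the flow on a human--driven path and $\sigma x_p$ for the flow on an autonomous path. There are two kinds of \emph{main links}, with congestion delays
\begin{equation}\label{eq:main}
\text{$h$--links:}\quad\gamma\left(f_l^h+\frac{f_l^a}{\kappa}\right)^{\beta},
\qquad\qquad
\text{$a$--links:}\quad\gamma\left(\frac{f_l^h+f_l^a}{\sigma}\right)^{\beta}.
\end{equation}
Their degrees of asymmetry are $1/\kappa$ and $1$. When $1\ll\sigma\ll\kappa$, a unit of $x$ congests the links of its own class, while it has little effect on the links of the other class.

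Each main link has its own two end nodes. We specify a path by listing its main links. These are joined to one another, to the origin and to the destination by \emph{connectors} created for that path, with $\mu_l=1$ and $\beta_l=\beta$. The heterogeneity is thus $\kappa$. All free--flow delays $a_l$, and the coefficients $\gamma_l$ of the connectors, are positive and are chosen last. Since feasible flows are bounded, their contribution to the path delays and to $J$ can be made uniformly as small as we wish. We call this contribution the \emph{minor delay}.

\subsection{Prescribed Paths}

\begin{theorem}\label{thm:lower}
For each integer $\beta\ge2$ there is $c>0$ such that, for all sufficiently large $\kappa$, the following holds. There is a network with prescribed path sets, three O/D pairs, delays of degree $\beta$ and heterogeneity at most $\kappa$, on which every vector of path prices admits an equilibrium $f$ with
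\[
J(f)\ge\frac{c\,\kappa^{\theta}}{(\ln\kappa)^{4(\beta+1)^2}}\,J^*.
\]
\end{theorem}

The idea is that low delay requires each class to spread over many paths. If the prices permit this, we find a few paths of each class that avoid one another and that, once congested, make the remaining paths unattractive. Such a flow resembles the specialized equilibria of public goods games, which are supported on maximal independent sets~\cite{bk}. The difficulty is to find one for arbitrary prices while meeting both demands exactly.

\begin{proof}
It suffices to treat $\kappa=b^{2\beta-1}$ for large integers $b$. Put
\[
n_h=b^\beta,\qquad n_a=\sigma=b^{\beta-1},\qquad\gamma=1,
\]
so that $\kappa=n_hn_a$ and $n_h^{\beta-1}=n_a^\beta=\kappa^\theta$. Define also
\[
s=\lceil9\ln\kappa\rceil,\quad r_a=26s^2,\quad D=r_a^\beta+2,\quad m=2sD,\quad r_h=12ms,\quad r=r_h+r_a+1.
\]
Note that $r=O(s^{2\beta+2})$.

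\emph{Step 1: the network.} Take a bipartite graph on sets $U$ and $V$, of sizes $n_h$ and $n_a$, with the following property.
\begin{quote}
(P) Between any $X\subseteq U$ and $Y\subseteq V$ with $|X|,|Y|\ge s$, the edge density lies in $[1/4,3/4]$.
\end{quote}
By averaging, it is enough to check (P) when $|X|=|Y|=s$. By Hoeffding's inequality, a uniformly random bipartite graph fails this check with probability at most $2\kappa^se^{-s^2/8}<1$. So the graph exists. We write $\sim$ for adjacency in it.

Create an $h$--link for each $u\in U$ and an $a$--link for each $v\in V$. Each vertex $p\in U\cup V$ also names a path, which traverses the link of $p$ and the links of all neighbors of $p$. The first O/D pair has human--driven demand $r_h$ and path set $U$. The second has autonomous demand $\sigma r_a$ and path set $V$. The third has autonomous demand $\sigma$ and a single path, which traverses all $h$--links.

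The link of $p$ has congestion delay $(x_p+\varepsilon_p)^\beta$, where the contribution of the other class satisfies
\[
0\le\varepsilon_u\le\frac{1+r_a}{n_h}\quad(u\in U),\qquad 0\le\varepsilon_v\le\frac{r_h}{n_a}\quad(v\in V).
\]
On each side of the graph, the numbers $x_p+\varepsilon_p$ sum to at most $r$. Since $\beta\ge2$,
\[
\sum_{p}\big[(x_p+\varepsilon_p)^\beta-x_p^\beta\big]\le\sum_p\beta\varepsilon_p(x_p+\varepsilon_p)^{\beta-1}\le\beta r^\beta\Big(\frac1{n_h}+\frac1{n_a}\Big),
\]
which tends to zero as $b\to\infty$. Hence, for large $b$ and every feasible flow, the cost of $p\in U\cup V$ for the class that uses it is
\begin{equation}\label{eq:cost}
c_p=\tau_p+x_p^\beta+\sum_{q\sim p}x_q^\beta+\eta_p,\qquad0\le\eta_p\le\tfrac12.
\end{equation}

Suppose that both demands are spread evenly. Then each $h$--link carries flow at most $\sigma r$ and has congestion delay at most $(r/n_h)^\beta$. Each $a$--link carries flow at most $r$ and has congestion delay at most $(r/n_a)^\beta$. Allowing for the minor delay, we get
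\begin{equation}\label{eq:opt}
J^*\le3\sigma r^{\beta+1}\kappa^{-\theta}.
\end{equation}
On the other hand, every feasible flow has $J\ge\sigma\sum_ux_u^\beta+\sigma\sum_vx_v^{\beta+1}$. We will find an equilibrium with
\begin{equation}\label{eq:goal}
\max_{p\in U\cup V}x_p\ge\frac1{2r}.
\end{equation}
Such an equilibrium has $J\ge\sigma(2r)^{-\beta-1}$, which together with~\eqref{eq:opt} proves the theorem.

\emph{Step 2: few cheap paths.} Fix the prices. Adding a constant to all prices of an O/D pair does not change the equilibria, so we assume $\min_U\tau_u=\min_V\tau_v=0$. Call $p$ \emph{cheap} if $\tau_p\le1$.

Suppose that $U$ or $V$ contains fewer than $4m$ cheap paths, and take any equilibrium. If that O/D pair uses only cheap paths, then some $x_p\ge1/(4m)\ge1/r$. Otherwise, it uses a path of cost greater than one, so its path of price zero also costs more than one. Then~\eqref{eq:cost} gives $\sum_px_p^\beta\ge1/2$. As $\sum_px_p\le r$ and $\beta\ge2$, this implies~\eqref{eq:goal}. From now on, both $U$ and $V$ contain at least $4m$ cheap paths.

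\emph{Step 3: selecting autonomous paths.} For $S\subseteq V$ and $t\le\infty$, let
\[
U(S,t)=\{u\in U:\ \tau_u\le t\text{ and $u$ has no neighbor in }S\}.
\]
Call a set $S$ of cheap paths in $V$ \emph{admissible} if $|U(S,2|S|+1)|\ge m$. The empty set is admissible. Since $m\ge s$, property (P) shows that every admissible set has fewer than $s$ elements. Let $S$ be an admissible set of maximum size, and put $t=2|S|+1\le2s-1$. We claim that
\begin{equation}\label{eq:few}
|U(S,t+2)|<4m.
\end{equation}
Indeed, at least $s$ cheap paths of $V$ lie outside $S$. If~\eqref{eq:few} failed, then by (P) one of them would be nonadjacent to at least $m$ elements of $U(S,t+2)$. Adding it to $S$ would give a larger admissible set. Since $U$ has at least $4m$ cheap paths, \eqref{eq:few} also shows that $S\ne\emptyset$.

\emph{Step 4: selecting human--driven paths.} Start with $Y=S$ and with a set $X\subseteq U(S,t)$ of size $m$. While some $v\in V\setminus Y$ has fewer than $D$ neighbors in $X$, add $v$ to $Y$ and remove its neighbors from $X$. There is never an edge between $X$ and $Y$. As long as $|Y|\le s$, we have $|X|\ge m-sD=m/2\ge s$. By (P), the size of $Y$ therefore never reaches $s$. When the process stops,
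\[
|X|\ge m/2,\qquad|Y|<s,\qquad\text{and every $v\in V\setminus Y$ has at least $D$ neighbors in }X.
\]

\emph{Step 5: the equilibrium.} Restrict the first O/D pair to the paths $U(S,\infty)$ and the second to the paths $Y$. By Proposition~\ref{prop:exist}, this restricted game has an equilibrium $x$. Let $\lambda_h$ and $\lambda_a$ be the minimum costs over the allowed paths of the two pairs. The sum over neighbors in~\eqref{eq:cost} vanishes for every $u\in X$ and every $v\in S$. We make four observations.
\begin{enumerate}
\item[(i)] \emph{$x_u^\beta\ge1$ for all $u\in X$.} Suppose that $\lambda_h\le t+2$. Then all used paths of the first pair lie in $U(S,t+2)$ and satisfy $x_u^\beta\le t+2\le3s$, so $x_u\le3s$. By~\eqref{eq:few}, they carry less than $12ms=r_h$ in total, which is impossible. Hence $\lambda_h>t+2$, and $x_u^\beta\ge\lambda_h-t-\frac12\ge1$ on $X$.
\item[(ii)] \emph{$\lambda_h\le(25s)^\beta$.} Some $u\in X$ has $x_u\le2r_h/m=24s$. Its cost is at most $2s+(24s)^\beta\le(25s)^\beta$.
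\item[(iii)] \emph{$x_v^\beta\ge(25s)^\beta$ for all $v\in S$.} Some $v'\in Y$ has $x_{v'}\ge r_a/s=26s$, so $\lambda_a\ge(26s)^\beta$. Each $v\in S$ is cheap, so $x_v^\beta\ge\lambda_a-\frac32\ge(25s)^\beta$.
\item[(iv)] \emph{$\lambda_a\le D$.} The set $S$ is nonempty, and each of its paths costs at most $r_a^\beta+\frac32$.
\end{enumerate}
An excluded path of $U$ has a neighbor in $S$, so it costs at least $\lambda_h$ by (ii) and (iii). An excluded path of $V$ has at least $D$ neighbors in $X$, so it costs at least $\lambda_a$ by (i) and (iv). Thus $x$ is an equilibrium of the original game. It satisfies~\eqref{eq:goal} by (i).
\end{proof}

\subsection{Unrestricted Paths}

If all paths were allowed in the preceding network, vehicles could change routes at shared links and avoid congestion. We now give a different construction in which no such change leads to the right destination.

\begin{theorem}\label{thm:allpaths}
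For each integer $\beta\ge2$ there is $c>0$ such that, for all sufficiently large $\kappa$, the following holds. There is an acyclic network with unrestricted path sets, delays of degree $\beta$ and heterogeneity at most $\kappa$, on which every vector of path prices admits an equilibrium $f$ with
\[
J(f)\ge c\,\kappa^{\beta(\beta-1)/(6\beta+3)}\,J^*.
\]
\end{theorem}

We first describe the network. For a class $j$, let $j'$ be the other class. Put $B=2^\beta+9$, and fix an integer $A\ge\max\{64B,\,2\beta3^{\beta-1}\}$ depending only on $\beta$. For an integer $b\ge2$, let
\[
R_h=b^{\beta+2},\qquad R_a=b^{\beta-1},\qquad\Delta_j=AR_j^3,\qquad\varepsilon_j=\frac1{A^2R_j^2R_{j'}}.
\]
Set $\sigma=1/\varepsilon_h$ and $\kappa=1/(\varepsilon_h\varepsilon_a)=A^4b^{6\beta+3}$. It suffices to prove the theorem for these values of $\kappa$.

Let $n$ and $g$ be large integers, chosen later. Class $j$ has $n$ O/D pairs, each with its own origin and destination. Each pair has $R_j$ \emph{designated paths}, whose flows $x_p$ sum to one. Give the $i$th designated path the weight $\omega_p=(R_j+i)/\sum_{k=1}^{R_j}(R_j+k)$, and put $\xi_p=\Delta_j\omega_p$. For distinct paths $p,p'$ of the same pair,
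\begin{equation}\label{eq:slopes}
AR_j^2/2\le\xi_p\le2AR_j^2,\qquad|\xi_p-\xi_{p'}|\ge AR_j/2.
\end{equation}

Each designated path $q$ of class $j'$ \emph{owns} $g$ of the $j'$--links in~\eqref{eq:main}, with $\gamma=1/g$. Each such link has $\Delta_j$ \emph{slots}. Every slot is filled independently by a designated path $p$ of class $j$, chosen with probability $\omega_p/n$. A path traverses the links that it owns and the links in which it fills a slot. For the moment, we count repeated slots with multiplicity. A link owned by $q$ then has congestion delay $g^{-1}(x_q+\varepsilon_jY_j)^\beta$, where $Y_j$ is the sum of $x_p$ over its slots.

For a fixed vector $x$, let $\bar e_p(x)$ be the expected congestion delay of $p$ on its main links. The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:network}
One can choose $n$ and $g$, fill the slots (leaving some empty), and order the links on each designated path so that the following hold. The network is acyclic, the only paths between the ends of an O/D pair are its designated paths, and
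\begin{equation}\label{eq:dev}
\sum_{p\in\PP}|e_p(x)-\bar e_p(x)|\le n\qquad\text{for every feasible }x.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:allpaths}]
We use the network of Proposition~\ref{prop:network}.

\emph{Step 1: expected delays.} Write $\|Y\|_k=(\E Y^k)^{1/k}$. If $Y$ is a sum of independent variables in $[0,1]$, then expanding one factor of $Y$ gives $\E Y^{k+1}\le\E Y\cdot\E(1+Y)^k$. By induction, $\|Y\|_k\le\E Y+k$. For feasible $x$, \eqref{eq:slopes} gives $\E Y_j\le2AR_j^2$, and therefore
\begin{equation}\label{eq:moment}
\|\varepsilon_jY_j\|_\beta\le\frac3{AR_{j'}}.
\end{equation}
Let $Y_j^-$ be the corresponding sum over $\Delta_j-1$ slots. We measure the concentration of class $j$ by
\[
S_j(x)=\frac1n\sum_{q\text{ of class }j}x_q^\beta,\qquad
T_j(x)=\frac1n\sum_{q\text{ of class }j}\E\big(x_q+\varepsilon_{j'}Y_{j'}^-\big)^\beta.
\]
Both are polynomials in $x$, and~\eqref{eq:moment} implies
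\begin{equation}\label{eq:ST}
S_j\le T_j\le2^{\beta-1}(S_j+3/A).
\end{equation}

Let $p$ have class $j$. By~\eqref{eq:moment}, its own links contribute at most $2^\beta$ to $\bar e_p$. The links in which it fills a slot contribute
\[
\frac{\xi_p}{n}\sum_{q\text{ of class }j'}\E\big(x_q+\varepsilon_jx_p+\varepsilon_jY_j^-\big)^\beta.
\]
We have $\|x_q+\varepsilon_jY_j^-\|_\beta\le2$. By Minkowski's inequality, the term $\varepsilon_jx_p$ thus raises each expectation by at most $\beta3^{\beta-1}\varepsilon_j$. Its total effect is at most $\xi_pR_{j'}\beta3^{\beta-1}\varepsilon_j\le1$. Hence $0\le\bar e_p-\xi_pT_{j'}\le2^\beta+1$.

Call an O/D pair of class $j$ \emph{regular at $x$} if all of its paths satisfy
\begin{equation}\label{eq:regular}
-4\le e_p(x)-\xi_pT_{j'}(x)\le2^\beta+5.
\end{equation}
This interval has length $B$. By~\eqref{eq:dev}, at most $n/4$ pairs are irregular at any feasible $x$.

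\emph{Step 2: levels with few ties.} Fix the prices. Call a pair of class $j$ \emph{tied at $z$} if the two smallest of its values $\tau_p+\xi_pz$ differ by at most $B$. In that case, by~\eqref{eq:slopes}, the two lines cross within distance $2B/(AR_j)$ of $z$. The lower envelope of all $R_j$ lines then has a breakpoint within that distance of $z$. There are fewer than $R_j$ breakpoints, so the set of such $z$ has measure at most $4B/A\le1/16$. By averaging, there is $z_j\in[1/4,1/2]$ at which at most $n/4$ pairs of class $j$ are tied.

\emph{Step 3: an auxiliary game.} We adapt a device from fixed point theory on cones~\cite{kras}. Define
\[
t(x)=\big(\min\{z_h-T_a(x),\ z_a-T_h(x)\}\big)^+,
\]
and add $\xi_pt(x)$ to the cost of every path $p$. By Proposition~\ref{prop:exist}, this auxiliary game has an equilibrium $x$.

Suppose that $t(x)>0$. Then $T_{j'}(x)+t(x)=z_j$ for some class $j$. At least $n/2$ pairs of that class are regular at $x$ and not tied at $z_j$. By~\eqref{eq:regular}, each of them has a unique cheapest path in the auxiliary game, and that path has $x_p=1$. Hence $T_j\ge S_j\ge1/2\ge z_{j'}$, which forces $t(x)=0$, a contradiction.

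So $t(x)=0$. This means that $x$ is an equilibrium of the original game, and that $T_h(x)\ge1/4$ or $T_a(x)\ge1/4$.

\emph{Step 4: social delays.} If $T_h\ge1/4$, every path of a regular autonomous pair has delay at least $AR_a^2/8-4\ge1$. Then $J\ge3\sigma n/4$. If $T_a\ge1/4$, then~\eqref{eq:ST} gives $S_a\ge2^{-\beta-2}$. Counting only the delay of autonomous paths on their own links, and applying Jensen's inequality with weights $x_q/n$, we get
\[
J\ge\sigma\sum_{q\text{ of class }a}x_q^{\beta+1}\ge\sigma nS_a^{\beta/(\beta-1)}\ge4^{-\beta-2}\sigma n.
\]

Now spread every demand evenly. Each $j$--link then has congestion delay at most $g^{-1}(2/R_j)^\beta$. Each $h$--link carries flow at most $2\sigma AR_a^2$, and each $a$--link carries flow at most $2\sigma/R_a$. There are $ngR_j$ links of kind $j$, so
\[
J^*=O(\sigma n)\big(R_a^2R_h^{1-\beta}+R_a^{-\beta}\big)=O\big(\sigma n\,b^{-\beta(\beta-1)}\big).
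\]
Since $\kappa=A^4b^{6\beta+3}$, the theorem follows.
\end{proof}

\section{Differentiated Link Prices}\label{sec:upper}

We now construct prices. The results of this section hold for arbitrary path sets, including unrestricted ones. We bound the social delay link by link through the variational inequality, as in~\cite{css,lp21}. The auxiliary game of~\cite{mh} rescales one class by the common asymmetry. A heterogeneous network has no common asymmetry, so we give the two classes separate weights and choose these weights afterwards.

Fix an optimal flow $f^*$. Let $e_l^*$ be the delay of link $l$ at $f^*$, and write $\delta_l^j=f_l^j-f_l^{j*}$.

\begin{proposition}\label{prop:cert}
Let $\alpha^h,\alpha^a\ge0$ and $\rho\ge1$. Suppose that for each link $l$ there are $\pi_l^h,\pi_l^a\ge0$ such that, for all $f_l^h,f_l^a\ge0$,
\begin{equation}\label{eq:cert}
f_l^*e_l-\big(\alpha^h\delta_l^h+\alpha^a\delta_l^a\big)(e_l-e_l^*)\le\rho f_l^*e_l^*+\pi_l^h\delta_l^h+\pi_l^a\delta_l^a.
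\end{equation}
Then every equilibrium under the link prices
\begin{equation}\label{eq:prices}
\tau_l^j=\frac{\pi_l^j+\alpha^j\bar\tau_l^j}{1+\alpha^j}
\end{equation}
has social delay at most $\rho J^*$.
\end{proposition}

\begin{proof}
Let $f$ be an equilibrium. Adding $(\delta_l^h+\delta_l^a)e_l$ to both sides of~\eqref{eq:cert} and using~\eqref{eq:prices}, we obtain
\[
f_le_l\le\rho f_l^*e_l^*+\sum_j\Big[(1+\alpha^j)(e_l+\tau_l^j)-\alpha^j(e_l^*+\bar\tau_l^j)\Big]\delta_l^j.
\]
For each class, $\sum_l(e_l+\tau_l^j)\delta_l^j\le0$ by Proposition~\ref{prop:exist}. Also, $\sum_l(e_l^*+\bar\tau_l^j)\delta_l^j\ge0$ by Propositions~\ref{prop:exist} and~\ref{prop:marginal}. Summing over links proves the claim.
\end{proof}

It is convenient to normalize~\eqref{eq:cert}. If $f_l^*=0$, it holds with $\pi_l^h=\pi_l^a=0$. Otherwise, put $d=\beta_l$, $\zeta=f_l^{h*}+\mu_lf_l^{a*}$, and
\[
x=\frac{f_l^h}{\zeta},\qquad y=\frac{\mu_lf_l^a}{\zeta},\qquad z=x+y,\qquad F=\frac{\mu_lf_l^*}{\zeta}=\mu_lx^*+y^*.
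\]
Here $x^*+y^*=1$, and since $\mu_l\le1$,
\begin{equation}\label{eq:F}
y^*\le F\le1.
\end{equation}
The delay is $e_l=a_l+\Gamma z^d$ with $\Gamma=\gamma_l(\zeta/m_l)^d$. The left side of~\eqref{eq:cert} equals $f_l^*a_l+(\zeta\Gamma/\mu_l)\Psi$, where
\begin{align*}
\Psi&=Fz^d-W(z^d-1)=F+(F-W)(z^d-1),\\
W&=\alpha^h\mu_l(x-x^*)+\alpha^a(y-y^*).
\end{align*}
It therefore suffices to find an affine function $\ell(x,y)$ with nonnegative slopes such that
\begin{equation}\label{eq:majorant}
\Psi\le\ell\ \text{ for all }x,y\ge0,\qquad\ell(x^*,y^*)\le\rho F.
\end{equation}
Then~\eqref{eq:cert} holds with $\pi_l^h=(\Gamma/\mu_l)\,\partial\ell/\partial x$ and $\pi_l^a=\Gamma\,\partial\ell/\partial y$.

\subsection{Heterogeneous Networks}

\begin{theorem}\label{thm:upper}
Every network with heterogeneity $\kappa$ and delays~\eqref{eq:delay} of degree at most $\beta$ has link prices under which every equilibrium $f$ satisfies
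\[
J(f)\le2\cdot3^\beta\,\kappa^\theta\,J^*.
\]
\end{theorem}

\begin{proof}
Let $\kappa_1=\kappa^{(\beta-1)/(2\beta-1)}$ and $\kappa_2=\kappa^{\beta/(2\beta-1)}$, so that
\[
\kappa_1\kappa_2=\kappa,\qquad\kappa_1^\beta=\kappa_2^{\beta-1}=\kappa^\theta.
\]
Take $\alpha^a=1$ and $\alpha^h=\kappa_1/\mu_{\max}$. On link $l$, put $t=\alpha^h\mu_l\in[1/\kappa_2,\kappa_1]$. Then
\[
W=t(x-x^*)+(y-y^*)=t(z-1)+(1-t)(y-y^*).
\]

\emph{Case $t\ge1$.} We claim that $\Psi$ is bounded above by
\[
\ell=tF+(1+t)^{d-1}(Fz+2ty).
\]
If $z\le1$, then $W\le(t-1)y^*\le(t-1)F$, so $\Psi\le F+W^+\le tF$. Next, note that $W\ge z-t$ always holds. So if $z\ge1+t$, then $W\ge F$ and $\Psi\le F$.

It remains to treat $1<z<1+t$, where
\[
\Psi\le(1+t)^{d-1}\big(Fz+(-W)^+z\big).
\]
Suppose that $W<0$. Since $W\ge t(z-1)-ty$, we have $z<1+y$ and $-W\le ty$. Since $W\ge z-t$, we also have $-W\le t$. Therefore $-Wz\le t\min\{1,y\}(1+y)\le2ty$, and the claim follows. By~\eqref{eq:F},
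\[
\ell(x^*,y^*)\le\big[t+(1+t)^{d-1}(1+2t)\big]F\le3(1+t)^dF\le3\cdot2^\beta\kappa_1^\beta F.
\]

\emph{Case $t<1$.} We claim that $\Psi$ is bounded above by
\[
\ell=F+y+2F(3/t)^{d-1}z.
\]
If $z\le1$, then $W\le y$, so $\Psi\le F+y$. If $z>1$, then~\eqref{eq:F} gives $F-W\le2F-t(z-1)$. This is at most $2F$, and it is positive only when $z<1+2/t\le3/t$. Hence $\Psi\le F+2F(3/t)^{d-1}z$, and the claim follows. By~\eqref{eq:F},
\[
\ell(x^*,y^*)\le4\cdot3^{\beta-1}\kappa_2^{\beta-1}F.
\]

In both cases, \eqref{eq:majorant} holds with $\rho=2\cdot3^\beta\kappa^\theta$. Proposition~\ref{prop:cert} completes the proof.
\end{proof}

\begin{remark}
The value of $\theta$ comes from balancing two kinds of links. Where autonomy helps least, the loss is of order $\kappa_1^\beta$, and where it helps most, the loss is of order $\kappa_2^{\beta-1}$. The network of Theorem~\ref{thm:lower} has the same balance, with $n_a=\kappa_1$ and $n_h=\kappa_2$.
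\end{remark}

Theorems~\ref{thm:lower}, \ref{thm:allpaths} and~\ref{thm:upper} give our main conclusion.

\begin{corollary}
Fix $\beta\ge2$. Let $L(\kappa)$ be the supremum of the loss over networks with prescribed path sets, degree at most $\beta$ and heterogeneity at most $\kappa$. Then
\[
\lim_{\kappa\to\infty}\frac{\ln L(\kappa)}{\ln\kappa}=\frac{\beta(\beta-1)}{2\beta-1}.
\]
If only unrestricted path sets are considered, the lower and upper limits of this quotient lie between $\beta(\beta-1)/(6\beta+3)$ and $\beta(\beta-1)/(2\beta-1)$.
\end{corollary}

\subsection{Nearly Homogeneous Networks}

When $\kappa$ is close to one, other weights give a better bound.

\begin{theorem}\label{thm:near}
Consider a network with heterogeneity $\kappa$ and delays~\eqref{eq:delay} of degree at most $\beta$, and let $\varepsilon=\beta(\kappa-1)$. There are link prices under which every equilibrium $f$ satisfies
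\[
J(f)\le\Big[1+2\varepsilon\big((1+\varepsilon)^\beta-1\big)\Big]J^*.
\]
\end{theorem}

\begin{proof}
Take $\alpha^a=\beta\kappa$ and $\alpha^h=\beta/\mu_{\min}$. On link $l$, put $t=\alpha^h\mu_l\ge\beta$ and $\varepsilon_l=\beta\kappa-t\in[0,\varepsilon]$. Then $W=t(z-1)+\varepsilon_l(y-y^*)$. For $z\ge0$,
\[
z^d-1-d(z-1)=\sum_{i=1}^{d-1}(z-1)(z^i-1)\le(d-1)(z-1)(z^d-1).
\]
Since $t-(d-1)F\ge1$, it follows that $\Psi\le F+Fd(z-1)+Q$, where
\[
Q=-\big[(z-1)+\varepsilon_l(y-y^*)\big](z^d-1).
\]
If $z<1$ and $Q>0$, then $1-z<\varepsilon y\le\varepsilon$, so $Q\le d\varepsilon^2y$. If $z>1$ and $Q>0$, then $z-1<\varepsilon y^*\le\varepsilon$, so $Q\le\varepsilon F((1+\varepsilon)^d-1)$. We may thus take
\[
\ell=F+Fd(z-1)+d\varepsilon^2y+\varepsilon F\big((1+\varepsilon)^d-1\big).
\]
Using $y^*\le F$ and $d\varepsilon\le(1+\varepsilon)^d-1$, we obtain~\eqref{eq:majorant} with the stated factor. Proposition~\ref{prop:cert} completes the proof.
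\end{proof}

When $\kappa=1$, this construction gives $\pi=\bar\tau$. The prices~\eqref{eq:prices} are then the marginal cost prices, and Theorem~\ref{thm:near} reduces to~\cite[Theorem~1]{mh}.

\section{Conclusion and Future Work}\label{sec:concl}

For two vehicle classes with BPR delays of a given degree, we showed that the loss under the best fixed prices is bounded in terms of the heterogeneity of the network alone. It is $1+O((\kappa-1)^2)$ near homogeneity and $O(\kappa^{\beta(\beta-1)/(2\beta-1)})$ in general. The latter exponent is exact when path sets may be prescribed, and path--based prices do not improve it.

For unrestricted path sets, our upper and lower exponents differ by a factor between three and five, and closing this gap is the main open problem. We also do not know whether the logarithmic factor in Theorem~\ref{thm:lower} can be removed. Finally, our lower bounds require large networks and large $\kappa$, and we have not optimized any constants. Sharp bounds for the moderate heterogeneity expected on real roads would be valuable.

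\appendix

\section{Proof of Proposition~\ref{prop:network}}\label{app}

We combine a concentration bound with Erd\H{o}s's method of deleting short cycles~\cite{erdos}. In this proof, $C$ and $c$ denote positive constants that depend on $b$ and $\beta$, but not on $n$ or $g$.

\emph{Concentration.} Let $\tilde e_p(x)$ be the congestion delay of $p$ on its main links under the random filling, so that $\bar e_p=\E\tilde e_p$. Fix a vector $x$ with entries in $[0,1]$ and signs $s_p\in\{-1,1\}$. The sum $\sum_ps_p\tilde e_p(x)$ consists of $ng(R_h+R_a)$ independent terms, one for each main link, and each has absolute value at most $C/g$. By Hoeffding's inequality, it exceeds its mean by $n/8$ with probability at most $e^{-cng}$.

Both $\tilde e$ and $\bar e$ are $Cn$--Lipschitz from the maximum norm to the $1$--norm. So there is a grid of at most $e^{Cn}$ vectors such that rounding $x$ to the grid changes $\sum_p|\tilde e_p-\bar e_p|$ by at most $n/8$. There are also at most $e^{Cn}$ choices of signs. Fix $g$ so large that, by the union bound, for every $n$ we have with probability at least $0.9$
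\begin{equation}\label{eq:conc}
\sum_p|\tilde e_p(x)-\bar e_p(x)|\le n/4\qquad\text{for all feasible }x.
\end{equation}
Emptying one slot changes the vector of path delays by at most $C/g$ in the $1$--norm. Hence there is $\delta>0$, independent of $n$, such that emptying at most $\delta n$ slots changes it by at most $n/4$.

\emph{Layers.} The number of slots filled by a given path is binomial, and its second moment is bounded independently of $n$. We can therefore choose $H$, independent of $n$, such that the expected number of slots held by paths with more than $H$ slots is at most $\delta n/20$. Empty all these slots.

Each main link now shares a designated path with a bounded number of other main links. By greedy coloring, we can assign the main links to layers $1,\dots,K$ so that distinct links on a common designated path lie in distinct layers. The number $K$ depends only on $H$, $g$ and the $\Delta_j$.

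\emph{Short cycles.} Form a bipartite multigraph on the O/D pairs and the main links. It has one edge for each ownership and one for each slot in the original random filling. We count its cycles of length $2k$.

There are at most $(2n)^k$ choices for the sequence of O/D pairs. Consider a link joining two consecutive pairs on the cycle. If both of its edges are slots, the number of choices is of order $n$, and both slots are filled as required with probability at most $n^{-2}$. If one edge is an ownership, the number of choices is bounded, and the remaining slot is filled as required with probability at most $n^{-1}$. The slots involved are distinct, and hence independent. So the expected number of cycles of length at most $2K$, including those of length two, is bounded independently of $n$. Empty one slot on each such cycle.

For large $n$, Markov's inequality shows that, with probability at least $0.8$, at most $\delta n$ slots are emptied in total. Fix an outcome in which this and~\eqref{eq:conc} both hold. Taking the minor delay small enough gives~\eqref{eq:dev}.

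\emph{Paths.} Let each designated path visit its main links in increasing order of layers. The network is then acyclic. Consider any path from the origin of a pair $w$ to its destination. It visits distinct main links $l_1,\dots,l_k$ with $k\le K$. Its connectors were created for O/D pairs $w_0,w_1,\dots,w_k$, where $w_0=w_k=w$. Thus $w_0,l_1,w_1,\dots,l_k,w_k$ is a closed walk in the remaining multigraph.

If $w_{i-1}\ne w_i$ for some $i$, the rest of the walk joins these two vertices without visiting $l_i$. This yields a cycle of length at most $2K$, which is impossible. Hence all the connectors belong to $w$. Since there is no cycle of length two, distinct designated paths of $w$ share no main link. The path is therefore one of the designated paths of $w$.\qed

\end{document}
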